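\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\lloc}{L^1_{\mathrm{loc}}}

\title{A short proof of strong consistency of the drift estimator under multiplicative stochastic volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ solve the equation
\[
dX_t=\theta X_t\,dt+X_t\sigma_2(Y_t)\,dW_t,
\]
where $Y$ is a one-dimensional diffusion satisfying the Engelbert--Schmidt conditions. Bel Hadj Khlifa, Mishura, Ralchenko, and Zili proved that the maximum likelihood estimator of $\theta$ is strongly consistent under an integral test at the endpoints of the state space of $Y$. We prove their theorem, with the same hypotheses, using only It\^o's formula and the maximal inequality for nonnegative local martingales. The argument needs no local times, time changes, Markov property, or distinction between recurrent and transient cases.
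\end{abstract}

\section{Introduction}

This note gives a simpler proof of the main result of \cite{BMRZ} on estimating the drift parameter in the equation
\begin{equation}\label{eq:sde}
dX_t=\theta a(t,X_t)\,dt+\sigma_1(t,X_t)\sigma_2(t,Y_t)\,dW_t
\end{equation}
from continuous observations of $X$ and $Y$. The result has two parts. First, the maximum likelihood estimator is strongly consistent if the observed information is finite at finite times and tends to infinity \cite[Thm.~5]{BMRZ}. Second, in the linear model with diffusion volatility, consistency follows from explicit conditions on the coefficients \cite[Thm.~6]{BMRZ}. We prove both parts. The general existence theorems in \cite[Sect.~2]{BMRZ} are a separate matter, and we neither use nor reprove them.

The difficulty lies in showing that $\int_0^\infty\sigma_2^{-2}(Y_t)\,dt=\infty$ a.s. In \cite{BMRZ}, this is deduced from Feller's test, the description of the possible limits of $Y$, and three theorems of Mijatovi\'c and Urusov \cite{MU}. The proofs in \cite{MU} pass to Brownian motion by a change of scale and time. They use Brownian local time in the recurrent case, and either Williams' time reversal or the Ray--Knight theorem in the transient case. The earlier approach of Engelbert and Tittel \cite{ET} uses the Ray--Knight theorem and Jeulin's lemma. Khoshnevisan, Salminen, and Yor \cite{KSY} and Cui \cite{Cui}, under additional assumptions, identify such an integral with the lifetime of a time-changed diffusion and apply Feller's boundary criteria to it. For transient processes, \cite{KSY} also contains an approach through Khasminskii's lemma. Criens \cite{Criens} combines the time change with Khasminskii-type explosion tests in several dimensions.

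Our proof works directly with $Y$. For $h>0$, we take the explicit function $v\ge0$ for which $v(Y_t)-\int_0^th(Y_u)\,du$ is a local martingale. The integral test says exactly that $v$ tends to infinity at both endpoints. If the integral stays below $k$, then $v(Y)$ must reach every level $n$, and the maximal inequality bounds the probability of this by $k/n$. The choice $h=1$ gives nonexplosion, and $h=\sigma_2^{-2}$ gives divergence of the information.

The ingredients are classical. For $h=1$, the function $v$ is Feller's test function \cite[Sect.~5.5.C]{KS}. For general $h$, it appears in the work of Bernard, Cui, and McLeish, whose Lemma~3.1 in \cite{BCM} contains the divergence statement of our Lemma~\ref{lem} and is derived from \cite{MU} by considering four cases. Stopping a Lyapunov function at high levels is Khasminskii's method for nonexplosion \cite{Kh}. Our contribution is only the observation that this method, applied to $v$, replaces all the diffusion theory listed above in the proof of consistency.

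Section~\ref{sec:est} contains the two consistency theorems and an example. In Section~\ref{app}, we prove the standard version of It\^o's formula that we need.

\section{Drift parameter estimation}\label{sec:est}

\subsection{General results}

All processes are adapted to a filtration satisfying the usual conditions, and all coefficients are real-valued Borel functions. A nonnegative continuous local martingale $Z$ with constant $Z_0$ is a supermartingale, and so it obeys the maximal inequality
\begin{equation}\label{eq:max}
\P\Bigl(\sup_{t\ge0}Z_t\ge n\Bigr)\le\frac{Z_0}{n},\qquad n>0.
\end{equation}
In particular, its paths are a.s.\ bounded.

Let $X$ solve \eqref{eq:sde} on $[0,\infty)$, where $W$ is a Wiener process. Put
\[
\sigma_t=\sigma_1(t,X_t)\sigma_2(t,Y_t),\qquad
g_t=\frac{a(t,X_t)}{\sigma_t},\qquad
I_T=\int_0^Tg_t^2\,dt,
\]
and suppose that
\begin{equation}\label{eq:cond}
\sigma_t\ne0\ \text{ and }\ I_t<\infty\ \text{ a.s.\ for each }t>0,
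\qquad I_\infty=\infty\ \text{ a.s.}
\end{equation}
The maximum likelihood estimator is defined as soon as $I_T>0$, and it equals
\begin{equation}\label{eq:mle}
\hat\theta_T=\frac1{I_T}\int_0^T\frac{g_t}{\sigma_t}\,dX_t
=\theta+\frac{M_T}{I_T},\qquad M_T=\int_0^Tg_t\,dW_t.
\end{equation}

\begin{thm}[{\cite[Thm.~5]{BMRZ}}]\label{th:gen}
If \eqref{eq:cond} holds, then $\hat\theta_T\to\theta$ a.s.\ as $T\to\infty$.
\end{thm}

\begin{proof}
We use the familiar exponential proof of the martingale law of large numbers. For $\varepsilon>0$, both processes $\exp\{\pm\varepsilon M_T-\varepsilon^2I_T/2\}$ are positive local martingales. By \eqref{eq:max}, they are a.s.\ bounded, so
\[
\varepsilon|M_T|\le\varepsilon^2I_T/2+C_\varepsilon,\qquad T\ge0,
\]
with an a.s.\ finite random variable $C_\varepsilon$. Since $I_T\to\infty$, we get $\limsup_{T\to\infty}|M_T|/I_T\le\varepsilon/2$ a.s. Let $\varepsilon\to0$ along a sequence.
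\end{proof}

\subsection{Linear equation with stochastic volatility}

Let $J=(l,r)$ with $-\infty\le l<r\le\infty$, and consider the system
\begin{align}
dX_t&=\theta X_t\,dt+X_t\sigma_2(Y_t)\,dW_t,&X_0&=x_0\in\R,\label{eq:X}\\
dY_t&=\alpha(Y_t)\,dt+\beta(Y_t)\,dW^1_t,&Y_0&=y_0\in J.\label{eq:Y}
\end{align}
The Wiener processes $W$ and $W^1$ may be correlated. We let $Y$ be any solution of \eqref{eq:Y} up to its exit time $\zeta$ from $J$. Thus $Y$ is continuous and $J$-valued on $[0,\zeta)$, and on $\{\zeta<\infty\}$ it tends to $l$ or $r$ as $t\uparrow\zeta$.

We write $\lloc(J)$, $\lloc(l+)$, and $\lloc(r-)$ for the classes of functions integrable on compact subsets of $J$, near $l$, and near $r$, respectively. Fix $c\in J$ and define the scale function $s$ by
\[
\rho(y)=\exp\Bigl\{-2\int_c^y\frac{\alpha(z)}{\beta^2(z)}\,dz\Bigr\},\qquad
s(y)=\int_c^y\rho(z)\,dz.
\]
For a Borel function $h\colon J\to(0,\infty]$, consider the conditions
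\begin{align*}
(R_h)\qquad&s(r)=\infty\quad\text{or}\quad
\frac{(s(r)-s)h}{\rho\beta^2}\notin\lloc(r-),\\
(L_h)\qquad&s(l)=-\infty\quad\text{or}\quad
\frac{(s-s(l))h}{\rho\beta^2}\notin\lloc(l+).
\end{align*}
With the convention $\sigma_2^{-2}=\infty$ on $\{\sigma_2=0\}$, the hypotheses of \cite{BMRZ} are as follows:
\begin{enumerate}[({A}1)]
\item $\sigma_2$ is bounded on compact subsets of $J$;
\item $\beta$ does not vanish on $J$;
\item $\beta^{-2}$ and $\alpha\beta^{-2}$ belong to $\lloc(J)$;
\item $(R_h)$ holds for $h=1$;
\item $(L_h)$ holds for $h=1$;
\item $\beta^{-2}\sigma_2^{-2}\in\lloc(J)$;
\item $(R_h)$ and $(L_h)$ hold for $h=\sigma_2^{-2}$;
\item $X_t\sigma_2(Y_t)\ne0$ a.s.\ for each $t\ge0$.
\end{enumerate}
In \cite{BMRZ}, (A7) is written as four alternatives, according to which of $s(l)$ and $s(r)$ are finite. The two formulations are equivalent. For model \eqref{eq:X}, estimator \eqref{eq:mle} becomes
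\begin{equation}\label{eq:est}
\hat\theta_T=\frac{\int_0^TX_t^{-1}\sigma_2^{-2}(Y_t)\,dX_t}{\int_0^T\sigma_2^{-2}(Y_t)\,dt}.
\end{equation}

\begin{thm}[{\cite[Thm.~6]{BMRZ}}]\label{th:main}
Let \textup{(A1)--(A8)} hold. Then $\zeta=\infty$ a.s., and estimator \eqref{eq:est} converges to $\theta$ a.s.\ as $T\to\infty$.
\end{thm}

Both assertions come from one lemma.

\begin{lemma}\label{lem}
Assume \textup{(A2)} and \textup{(A3)}. Let a Borel function $h\colon J\to(0,\infty]$ be bounded away from zero on compact sets and satisfy $h\beta^{-2}\in\lloc(J)$, $(R_h)$, and $(L_h)$. Put $A_t=\int_0^th(Y_u)\,du$. Then, a.s., $A_t<\infty$ for all $t<\zeta$, and $A_\zeta=\infty$.
\end{lemma}

\begin{proof}
Define
\[
v(y)=2\int_{y_0}^y\bigl(s(y)-s(z)\bigr)\frac{h(z)}{\rho(z)\beta^2(z)}\,dz,\qquad y\in J.
\]
Then $v\ge0$ and $v(y_0)=0$. The derivative $v'(y)=2\rho(y)\int_{y_0}^yh\rho^{-1}\beta^{-2}\,dz$ is locally absolutely continuous, and $\rho'=-2\alpha\beta^{-2}\rho$ a.e. Hence $v''$ has the version $2(h-\alpha v')/\beta^2$, that is,
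\[
\alpha v'+\tfrac12\beta^2v''=h.
\]
By monotone convergence, $(R_h)$ and $(L_h)$ give $v(r-)=v(l+)=\infty$. Since $v$ is monotone on each side of $y_0$, the sets $K_n=\{v\le n\}$, $n\ge1$, are compact subintervals of $J$.

Let $\tau_n=\inf\{t<\zeta: v(Y_t)\ge n\}$, where $\inf\emptyset=\infty$. Then $\tau_n<\zeta$ on $\{\zeta<\infty\}$, and $\tau_n\uparrow\zeta$. The process $Y$ stopped at $\tau_n$ stays in $K_n$. It\^o's formula (Proposition~\ref{prop}) shows that $A_{t\wedge\tau_n}<\infty$, which proves the first assertion, and that
\[
v(Y_{t\wedge\tau_n})-A_{t\wedge\tau_n}=\int_0^{t\wedge\tau_n}v'(Y_u)\beta(Y_u)\,dW^1_u.
\]

Now fix $k>0$, and let $\eta$ be the minimum of $\tau_n$ and the first time when $A$ reaches $k$. The process
\[
Z_t=k-A_{t\wedge\eta}+v(Y_{t\wedge\eta})
\]
is a nonnegative continuous local martingale with $Z_0=k$. On the event $\{A_\zeta<k\}$, we have $\eta=\tau_n$. On this event $\tau_n$ is also finite, because $\tau_n\inf_{K_n}h\le A_\zeta<k$. Therefore $Z_{\tau_n}\ge v(Y_{\tau_n})=n$ there, and \eqref{eq:max} yields
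\[
\P(A_\zeta<k)\le k/n.
\]
Letting $n\to\infty$ and then $k\to\infty$, we obtain $A_\zeta=\infty$ a.s.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By (A2)--(A5), Lemma~\ref{lem} applies to $h=1$. In this case $A_\zeta=\zeta$, so $\zeta=\infty$ a.s. By (A1), the process $\sigma_2(Y)$ is then bounded on finite time intervals, and the linear equation \eqref{eq:X} has the unique solution
\[
X_t=x_0\exp\Bigl\{\theta t+\int_0^t\sigma_2(Y_u)\,dW_u-\frac12\int_0^t\sigma_2^2(Y_u)\,du\Bigr\}.
\]
It never vanishes, since $x_0\ne0$ by (A8).

By (A1), (A6), and (A7), the lemma also applies to $h=\sigma_2^{-2}$. Now $A_T=\int_0^T\sigma_2^{-2}(Y_t)\,dt=I_T$. Together with (A8), the lemma gives \eqref{eq:cond}, and Theorem~\ref{th:gen} completes the proof.
\end{proof}

\begin{example}[Geometric Brownian motion]
Take $J=(0,\infty)$, $\alpha(y)=\mu y$, and $\beta(y)=\gamma y$ with $\gamma\ne0$. Suppose that (A1), (A6), and (A8) hold. Then $\hat\theta_T$ is strongly consistent in each of the following cases:
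\begin{enumerate}[(i)]
\item $\gamma^2=2\mu$;
\item $\gamma^2<2\mu$ and $y^{-1}\sigma_2^{-2}(y)\notin\lloc(+\infty)$;
\item $\gamma^2>2\mu$ and $y^{-1}\sigma_2^{-2}(y)\notin\lloc(0+)$.
\end{enumerate}
\end{example}

Indeed, for $c=1$ we have $\rho(y)=y^{-2\mu/\gamma^2}$. In case (i), $s$ is infinite at both endpoints. Otherwise it is finite at exactly one endpoint $e$, namely $e=+\infty$ in case (ii) and $e=0$ in case (iii), and
\[
\frac{|s(e)-s(y)|}{\rho(y)\beta^2(y)}=\frac1{|2\mu-\gamma^2|\,y}.
\]
This gives (A4), (A5), and (A7). In \cite[Example~3]{BMRZ}, the drift constant appears squared in these three conditions, owing to a slip in the formula for $\rho$.

\section{Appendix}\label{app}

The following form of It\^o's formula is well known; see \cite[Sect.~3.7]{KS}. It is usually obtained from local times. For completeness, we derive it from the $C^2$ formula by the standard approximation argument.

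\begin{prop}\label{prop}
Let $U$ be a continuous semimartingale with values in a compact interval $K$. Let $v\in C^1(K)$ have an absolutely continuous derivative, and let $v''$ be any Borel version of its second derivative, possibly infinite on a null set. Then, a.s., for all $t\ge0$ we have $\int_0^t|v''(U_u)|\,d\langle U\rangle_u<\infty$ and
\[
v(U_t)=v(U_0)+\int_0^tv'(U_u)\,dU_u+\frac12\int_0^tv''(U_u)\,d\langle U\rangle_u.
\]
\end{prop}

\begin{proof}
By stopping, we may assume that $\langle U\rangle_\infty$ and the total variation of the finite-variation part of $U$ are bounded by a constant. For $\psi\in L^1(K)$, let $v_\psi$ be the second primitive of $\psi$ that vanishes, together with its derivative, at the left endpoint of $K$. Then
\begin{equation}\label{eq:unif}
\sup_K|v_\psi|+\sup_K|v_\psi'|\le(1+|K|)\|\psi\|_{L^1}.
\end{equation}
For continuous $\psi\ge0$, apply the $C^2$ formula to $v_\psi$ and take expectations. By \eqref{eq:unif},
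\begin{equation}\label{eq:occ}
\E\int_0^\infty\psi(U_u)\,d\langle U\rangle_u\le C\|\psi\|_{L^1},
\end{equation}
where $C$ does not depend on $\psi$. Both sides are integrals of $\psi$ against finite Borel measures on $K$, so \eqref{eq:occ} extends to all Borel $\psi\colon K\to[0,\infty]$. Taking $\psi=|v''|$ proves the first assertion.

Finally, choose continuous $\psi_m\to v''$ in $L^1(K)$. By \eqref{eq:unif} and \eqref{eq:occ}, every term of the $C^2$ formula for $v_{\psi_m}$ converges in $L^1(\P)$ to the corresponding term for $v_{v''}$. Since $v-v_{v''}$ is affine, the formula holds for $v$ at each fixed $t$, and hence for all $t$ by continuity.
\end{proof}

\end{document}
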